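# A Mixed Linear Quadratic Problem with an Undecidable Finite-Cost Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed linear quadratic (MLQ) problem of Huang, Li and Yong, one chooses a control together with a stopping time at which a second linear system takes over. We show that this single decision can enforce any system of polynomial differential and algebraic equations with rational coefficients. This yields one fixed MLQ problem, of large finite dimension and with constant rational coefficients, that has two properties. First, it is undecidable, and in fact $\Sigma^0_2$-complete, whether the value at a given rational initial state stays bounded as the horizon $T$ grows. Second, distinguishing a value at most $1$ from a value at least $2^T$ is EXPTIME-complete when $T/\pi$ is an integer written in unary. Neither result uses an unproved complexity assumption.

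## 1. Problem Formulation and Main Result

Let $W(\cdot)$ be a scalar Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. For $T>0$, consider the two-stage system

$$
\begin{cases}
dX_1=(A_1X_1+B_1u)\,dt+C_1X_1\,dW, & t\in[0,\tau),\\
\dot X=AX, & t\in[\tau,T],\\
X_1(0)=x\in\mathbb R^{n_1},\quad X(\tau)=KX_1(\tau-0),
\end{cases}\tag{1.1}
$$

with the cost

$$
J(T,x;u,\tau)=\mathbb E\Big[\int_0^T|u(t)|^2dt+|HX(T)|^2\Big].\tag{1.2}
$$

A pair $(u,\tau)$ is admissible if $u\in L^2_{\mathbb F}(0,T;\mathbb R^m)$ and $\tau\le T$ is a stopping time. We always assume the following.

**(H1.1)** The matrices $A_1,B_1,C_1,A,K,H$ are constant, rational and independent of $T$.

> **Problem (MLQ).** Find the infimum $V(T,x)$ of (1.2) over admissible pairs.

Up to a factor $\frac12$ in the cost, this is a special case of the problem of Huang, Li and Yong [8], and it satisfies their hypothesis (H3.1′). (We use the numbering of their preprint.) Their Theorem 3.1 gives

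$$
V(T,x)=\inf_\tau\langle P_1^\tau(0)x,x\rangle,\tag{1.3}
$$

where $P^\tau_1$ solves a stochastic Riccati equation on $[0,\tau]$. For scalar stages with constant coefficients, they go on to derive checkable conditions on the best deterministic time. We ask how explicit (1.3) can be made when the coefficients remain constant but the dimension is larger.

Two basic sets are

$$
\mathcal B=\Big\{x:\sup_{T>0}V(T,x)<\infty\Big\},\qquad
\mathcal S=\big\{x: HX(\pi)=0\text{ a.s. for some pair admissible for }T=\pi\big\}.
$$

If the switching time is prescribed independently of $x$, both become linear subspaces. Their rational points are then described by finitely many rational linear equations. When the time is controlled, we have the following result.

**Theorem 1.1.** *There is one system (1.1)–(1.2) satisfying (H1.1) with the following properties.*

*(i) The set $\mathcal B\cap\mathbb Q^{n_1}$ is $\Sigma^0_2$-complete, and $\mathcal S\cap\mathbb Q^{n_1}$ is $\Sigma_2^0$-hard. In particular, both are undecidable.*

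*(ii) Let $T\in\pi\mathbb N$, with $T/\pi$ given in unary, and let $x\in\mathbb Q^{n_1}$, $|x|\le1$, be given in binary. Distinguishing*

$$V(T,x)\le 1\qquad\text{from}\qquad V(T,x)\ge 2^T$$

*is EXPTIME-complete. For states with at most $T$ bits, $2^{O(T)}$ steps suffice, and there is $c_0>0$ such that no deterministic Turing machine succeeds in $O(2^{c_0\sqrt T})$ steps.*

Here $\Sigma_2^0$ is the class of sets defined by a formula $\exists i\,\forall j\,R$ with $R$ decidable. A $\Sigma^0_2$-hard set is not recursively enumerable, and neither is its complement. Hence no family of finite, mechanically checkable certificates can cover all the rational states of finite cost, or all the others. This includes rank conditions and rational solutions of Riccati inequalities.

The result relates to earlier work as follows.

- For controllability of linear stochastic systems at a deterministic time, algebraic criteria are available; see Sun [18] and Lü and Wang [11]. Part (i) rules out a decidable criterion for membership in $\mathcal S$.

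- Undecidability is known for several kinds of nonlinear and hybrid dynamics [2]. The closest linear result we know is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [4]. They prove discrete-time reachability undecidable when the control set is a finite union of affine subspaces. There the system is part of the input, and a nonconvex choice is made at every step. Here the system is fixed, $u$ is unconstrained, and the only nonconvex choice is $\tau$.

- Recent hardness results for output feedback [1] and succinctly described regulators [15] use growing dimension. They exclude polynomial time only under complexity assumptions. Part (ii) is unconditional and holds in a fixed dimension.

- Several tools are borrowed. Reducing many quadratic identities to one final test was suggested by folding schemes in cryptography [9]. Step 6 below is a version of Norris's argument [14]. We use the stack encoding of Siegelmann and Sontag [16], alternating registers as in [3, 6], time compression as in [13], and a protocol of Fortnow and Lund [5].

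The new ingredient is a linear system in which the determinant of a $2\times2$ matrix of state variables is a martingale under every control. The second stage rotates this matrix and penalizes its first row. The penalty can be avoided only if the determinant vanishes at $\tau$, and hence at all earlier times. Brownian motion then splits this one identity into as many quadratic equations as we wish.

Sections 2 and 3 carry this out, with error estimates. Section 4 encodes machines. Section 5 proves an upper bound and Theorem 1.1. The construction uses multiplicative noise, several controls and a singular terminal weight $H^TH$. We do not try to minimize its dimension.

## 2. Quadratic Constraints Enforced by a Stopping Time

Put $\xi(t)=\int_0^tW(s)ds$. A *normal system* for $z=(z_1,\dots,z_d)$ has the form

$$
z_1=\xi,\qquad \dot z_i=\ell_i(z)\ \ (i\in I_1),\qquad z_i^2+\ell_i(z)=0\ \ (i\in I_2),\qquad z(0)=z^0(r).\tag{2.1}
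$$

**(H2.1)** The sets $I_1,I_2\subseteq\{2,\dots,d\}$ are disjoint. Each $\ell_i(z)=\ell_{i0}+\sum_{1\le j\le d,\,j\ne i}\ell_{ij}z_j$ has rational coefficients. The initial value is a rational polynomial in a parameter $r\in[0,1]$. It satisfies $z^0_1=0$ and the equations indexed by $I_2$.

A *trajectory* is an adapted, locally absolutely continuous process with the prescribed initial value and with $z_1=\xi$. Its *residual* at time $t$ is the largest absolute error in the other equations. A *solution* is a trajectory with zero residual. Statements involving derivatives hold for almost every $t$.

Throughout, $L\ge1$ denotes a constant that may change from line to line and depends only on the system being encoded. Constants that also depend on the accuracy parameter $k$ are written $L_k$.

**Theorem 2.1.** *Let (H2.1) hold. For every $k\ge1$ there are a system satisfying (H1.1) and a rational polynomial map $r\mapsto x(r)$ such that the following hold for all $r\in[0,1]$.*

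*(a) Suppose (2.1) has a solution on $[0,2\pi]$ with $|z|+|\dot z|\le\zeta$, where $\mathbb E\zeta^8<\infty$. Then $x(r)\in\mathcal S$ and $\sup_TV(T,x(r))\le L_k(1+\mathbb E\zeta^8)$.*

*(b) Suppose $T\in\pi\mathbb N$, $T\ge L_k$, $2\le N\le e^T$ and $V(T,x(r))<N$. Then there is a trajectory which, with probability at least $N^{-L}$, satisfies $|z|\le N^L$ and has residual at most $e^{-kT}$ on $[0,1]$.*

*Proof.* **Step 1: One square contains all the equations.** Add two unknowns $z_{d+1},z_{d+2}$. Let $\lambda_i=10^i$. Put $\nu_i=\lambda_i$ for $i\in I_1$ and $\nu_i=2\lambda_i$ for $i\in I_2$. Define

$$
\beta(z,w)=\sum_{i=1}^{d+2}z_ie^{\lambda_iw}+\frac12\sum_{i\in I_1\cup I_2}\ \sum_{1\le j\le d,\,j\ne i}\ell_{ij}e^{(\nu_i-\lambda_j)w}.
$$

Let $\Lambda_0$ consist of $0$ and the exponents displayed here, and let $\Lambda=\Lambda_0+\Lambda_0$. Write $\beta^2=\sum_{\nu\in\Lambda}s_\nu(z)e^{\nu w}$. We claim that, for rational constants $\kappa_i$,

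$$
s_{\nu_i}=\ell_i+\kappa_i\quad(i\in I_1),\qquad s_{\nu_i}=z_i^2+\ell_i+\kappa_i\quad(i\in I_2).\tag{2.2}
$$

Compare decimal digits. The equality $\lambda_j+\lambda_{j'}=\nu_i$ requires $j=j'=i\in I_2$. The equality $\lambda_j+(\nu_{i'}-\lambda_{j'})=\nu_i$, with $j'\ne i'$, reads $\lambda_j+\nu_{i'}=\nu_i+\lambda_{j'}$. The digit in position $i'$ forces $i'=i$, and then $j'=j$. All remaining products in $\beta^2$ have constant coefficients. This proves (2.2).

**Step 2: A linear system with a martingale determinant.** The state $Y$ has coordinates

$$
E_\nu=e^{\nu W}\ (\nu\in\Lambda),\qquad WE_{\lambda_1},\qquad p_i\ (1\le i\le d+2),\qquad q_\nu\ (\nu\in\Lambda\setminus\{0\}).
$$

The first two groups solve an uncontrolled linear SDE with constant rational coefficients. We give $p_i$ the diffusion coefficient $\lambda_ip_i$, and $q_\nu$ the diffusion coefficient $\nu q_\nu$. Write $\operatorname{dr}$ for the drift. By Itô's formula, $z_i=p_i/E_{\lambda_i}$ and $\hat q_\nu=q_\nu/E_\nu$ are absolutely continuous, with

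$$
\dot z_iE_{\lambda_i}=\operatorname{dr}p_i-\tfrac12\lambda_i^2p_i,\qquad
\dot{\hat q}_\nu E_\nu=\operatorname{dr}q_\nu-\tfrac12\nu^2q_\nu.\tag{2.3}
$$

The four processes

$$
b=\beta(z,W),\qquad a=\beta_w(z,W),\qquad a'=\beta_{ww}(z,W),\qquad c=\tfrac12\sum_{\nu\ne0}\nu q_\nu
$$

are linear functions of $Y$. We impose

$$
\dot z_1=W,\qquad \dot z_i=\hat q_{\nu_i}-\kappa_i\ \ (i\in I_1),\qquad \dot{\hat q}_{\nu_i}=0\ \ (i\in I_2),\tag{2.4}
$$

$$
\operatorname{dr}a=0,\qquad \operatorname{dr}b=-a',\qquad\operatorname{dr}c=0.\tag{2.5}
$$

By (2.3), the conditions (2.4) prescribe the drifts of distinct coordinates as linear functions of $Y$. Since $\lambda_{d+1}\neq\lambda_{d+2}$, we can then solve (2.5) for the drifts of $p_{d+1}$, $p_{d+2}$ and $q_{2\lambda_{d+1}}$. Take all remaining drifts as a control $v$. This gives

$$
dY=(A_0Y+B_1v)dt+C_1Y\,dW\tag{2.6}
$$

with constant rational matrices.

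Initially, let $p_i=z_i^0(r)$ for $i\le d$. Choose $p_{d+1}(0),p_{d+2}(0)$ so that $a(0)=0$ and $a'(0)=1$, and let $q_\nu(0)=s_\nu(z(0))$. This defines $x(r)=Y(0)$.

Under every control, $da=a'dW$ and $db=-a'dt+a\,dW$. Consequently,

$$
d(ab)=(a^2+a'b)\,dW.\tag{2.7}
$$

Since $E_0=1$ is a coordinate, the matrix

$$
M=\begin{pmatrix}1&b\\ a&c\end{pmatrix}
$$

is linear in $Y$. Its determinant $c-ab$ is a local martingale dominated by $L\sup_t|Y|^2$. It is therefore a martingale.

**Step 3: The second stage.** Let $\gamma\ge2$ be an integer, to be chosen in terms of $k$. The constants $L$ will not depend on $\gamma$. Put $A_1=A_0+\gamma I$, so that $X_1=e^{\gamma t}Y$ and $u=e^{\gamma t}v$ in the first stage.

At time $\tau$, freeze $X_1$ and append a $2\times2$ matrix $X_2$ with

$$
X_2(\tau)=e^{\gamma\tau}M(\tau),\qquad \dot X_2=\begin{pmatrix}\gamma&1\\-1&\gamma\end{pmatrix}X_2.
$$

Its initial value is a fixed linear function of $X_1(\tau)$. Let $HX$ be the first row of $X_2$. With the row vector $\theta(s)=(\cos s,\sin s)$, the cost becomes

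$$
J=\mathbb E\Big[\int_0^Te^{2\gamma t}|v|^2dt+e^{2\gamma T}\,|\theta(T-\tau)M(\tau)|^2\Big].\tag{2.8}
$$

We regard $Y$ as defined by (2.6) on all of $[0,T]$.

**Step 4: Proof of (a).** Given a solution $z$, set $p_i=z_iE_{\lambda_i}$ for $i\le d$. The first two conditions in (2.5) form an inhomogeneous linear SDE for $p_{d+1},p_{d+2}$. Solve it, and set $q_\nu=s_\nu(z)E_\nu$. Then (2.4) follows from (2.2). Moreover, $c=\frac12\partial_w(\beta^2)=ab$, so $\operatorname{dr}c=0$ by (2.7). Thus $Y$ solves (2.6) for some $v$.

The $p_i$ and their drifts have fourth moments at most $L(1+\mathbb E\zeta^8)$. Each $q_\nu$ is a quadratic form in the $p_i$ and $E_\mu$. Hence $\mathbb E\int_0^{2\pi}|v|^2dt\le L(1+\mathbb E\zeta^8)$.

Since $c=ab$,

$$
\theta(T-t)M(t)=\big[\cos(T-t)+a(t)\sin(T-t)\big]\,(1,b(t)).
$$

For $T\ge\pi$, the bracket takes both values $\pm1$ on $[0,T\wedge2\pi]$. Let $\tau$ be its first zero, and switch the control off afterwards. The terminal cost vanishes, and $J\le Le^{4\pi\gamma}(1+\mathbb E\zeta^8)$. For $T<\pi$, use $u=0$ and $\tau=0$.

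**Step 5: A cheap pair cannot always stop early.** Under the assumptions of (b), take a pair with $J<N$, and write $R=\theta(T-\tau)M(\tau)$. By (2.8) and the standard estimate for (2.6),

$$
\mathbb E\!\int_0^T\!|v|^2dt\le N,\quad \mathbb E\sup_{[0,1]}|Y|^2\le LN,\quad \mathbb E\sup_{[0,T]}|Y|^2\le e^{LT},\quad\mathbb E|R|^2\le e^{(1-2\gamma)T}.\tag{2.9}
$$

Let $\sigma=\tau\wedge1$. The first entry of $R$ is $\pm(\cos\tau-a(\tau)\sin\tau)$. Since $\cos1>0.54$, the conditions $\tau\le1$ and $|R|\le1/25$ imply $a(\sigma)\ge1/2$. On the other hand, $\mathbb Ea(\sigma)=0$, so

$$
\tfrac14\le\Big(\mathbb E\big(\tfrac12-a(\sigma)\big)^+\Big)^2\le LN\,\mathbb P\big(a(\sigma)<\tfrac12\big).
$$

We also have $\mathbb P(|R|>1/25)\le625e^{-3T}$. For large $T$, therefore,

$$
\mathbb P(\tau>1)\ge \frac1{LN}.\tag{2.10}
$$

**Step 6: The residuals are small.** Call a random variable $Z$ *moderate* if $\mathbb E|Z|^\delta\le e^{LT}$, and *small* if $\mathbb E|Z|^\delta\le e^{(L-\gamma/L)T}$. In both cases, $\delta>0$ and $L$ must depend only on (2.1).

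By Jensen's inequality, $\delta$ may always be decreased. Finite sums and positive powers of small variables are small. So is the product of a small and a moderate variable. By the Burkholder–Davis–Gundy inequality, a stochastic integral with small quadratic variation has a small supremum. Below, a star denotes the supremum of the absolute value over $[0,\sigma]$.

Put

$$
\varepsilon_\nu=\hat q_\nu-s_\nu(z),\qquad \Delta_j=\tfrac12\sum_{\nu\ne0}\nu^{j+1}\varepsilon_\nu E_\nu\quad(j\ge0).
$$

Then $\Delta_0=\det M$ and $\Delta_j(0)=0$. Since $\varepsilon_\nu$ is absolutely continuous,

$$d\Delta_j=\alpha_jdt+\Delta_{j+1}dW.$$

Each $\Delta_j$ is a quadratic polynomial in $Y$, and $|Y|\ge1$. For $j\le|\Lambda|+1$ we thus have $|\alpha_j|\le L|Y|(|Y|+|v|)$. By (2.9), $\Delta_j^*$ and $\|\alpha_j\|_{L^2(0,\sigma)}$ are moderate.

Rotating the rows of $M$ gives $|\det M(\tau)|\le|R|\,|M(\tau)|$. Hence $\mathbb E|\Delta_0(\tau)|\le e^{(L-\gamma)T}$. Integrating Doob's weak inequality gives

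$$\mathbb E(\Delta_0^*)^{1/2}\le2\big(\mathbb E|\Delta_0(\tau)|\big)^{1/2},$$

so $\Delta_0^*$ is small.

Suppose $\Delta_j^*$ is small. The identity

$$
\int_0^\sigma\Delta_{j+1}^2dt=\Delta_j(\sigma)^2-2\int_0^\sigma\Delta_j\alpha_jdt-2\int_0^\sigma\Delta_j\Delta_{j+1}dW
$$

shows that $\|\Delta_{j+1}\|_{L^2(0,\sigma)}$ is small. Next,

$$
d\Delta_{j+1}^3=3\big(\Delta_{j+1}^2\alpha_{j+1}+\Delta_{j+1}\Delta_{j+2}^2\big)dt+3\Delta_{j+1}^2\Delta_{j+2}\,dW.
$$

The $L^1$ norm of this drift and the $L^2$ norm of this diffusion coefficient are each at most $\|\Delta_{j+1}\|_{L^2}$ times a moderate variable. Hence $\Delta_{j+1}^*$ is small.

By Vandermonde inversion, each $\varepsilon_\nu E_\nu$ is a fixed linear combination of the $\Delta_j$ with $j<|\Lambda|$. Since $(1/E_\nu)^*$ is moderate, every $\varepsilon_\nu^*$ is small. Choose $\gamma$ so large that Markov's inequality gives

$$\mathbb P\big(\max_\nu\varepsilon_\nu^*>e^{-kT}\big)\le e^{-2T}.$$

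For $i\in I_2$, (H2.1) and (2.4) give $\hat q_{\nu_i}\equiv\kappa_i$. By (2.2) and (2.4), the error in the $i$th equation of (2.1) is therefore $|\varepsilon_{\nu_i}|$ for every $i\in I_1\cup I_2$.

Finally, $\mathbb E\sup_{[0,1]}|z|\le L\sqrt N$. For a large constant $L'$, the event $\sup_{[0,1]}|z|>N^{L'}$ thus has probability at most a quarter of the lower bound in (2.10). Removing the two exceptional events from $\{\tau>1\}$ proves (b). ∎

**Remark 2.2.** Random switching is essential. Let $\tau$ be deterministic, $T\in\pi\mathbb N$ and $J\le e^T$. Then

$$\mathbb E|R|^2\ge\cos^2\tau+\sin^2\tau\,\mathbb Ea(\tau)^2\ge\min\{\cos^21,\mathbb Ea(1)^2\}.$$

Since $\mathbb E|a'(t)-1|^2\le Le^Tt$ on $[0,1]$, we have $\mathbb Ea(1)^2=\mathbb E\int_0^1a'^2dt\ge e^{-T}/L$. This contradicts (2.9) for large $T$. Thus every deterministic time then costs more than $e^T$, even when $V$ is bounded. Proposition 4.2 of the preprint of [8], which asserts that a deterministic time is optimal, does not hold for these systems. The abstract of the journal version treats deterministic times as a restricted class.

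## 3. General Polynomial Systems

We now allow higher degrees, and solutions that blow up at time $1$. Consider, on $[0,1)$,

$$
\dot z_i=f_i(t,\xi,z)\ \ (i\in I),\qquad F_j(t,\xi,z)=0\ \ (1\le j\le d'),\qquad z(0)=z^0(r).\tag{3.1}
$$

Trajectories, residuals and solutions are defined as before, without the condition $z_1=\xi$.

**(H3.1)** The maps $f_i,F_j,z^0$ are polynomials with rational coefficients, and $F_j(0,0,z^0(r))=0$.

**Theorem 3.1.** *Let (H3.1) hold, and fix $\varrho\ge1$, on which $L$ may depend. For every $k\geq1$ there are a system of the form constructed in Section 2 and a rational polynomial map $x(\cdot)$ such that the following hold for all $r\in[0,1]$.*

*(a) Suppose (3.1) has a solution satisfying, for a constant $\Theta\ge1$,*

$$
|z(t)|+|\dot z(t)|\le\Theta\Big(\frac{2+\sup_{[0,1]}|W|}{1-t}\Big)^{\varrho}.\tag{3.2}
$$

*Then $x(r)\in\mathcal S$ and $\sup_TV(T,x(r))\le L_k\Theta^L$.*

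*(b) Suppose $T\in\pi\mathbb N$, $T\ge L_k$, $2\le N\le e^T$ and $V(T,x(r))<N$. Then there is a trajectory which, with probability at least $N^{-L}$, satisfies $|z(t)|\le(N/(1-t))^L$ and has residual at most $e^{-kT}$ on $[0,1-e^{-T}]$.*

*Proof.* Introduce unknowns $s,h,\tilde z$ and $g_i$ $(i\in I)$, subject to

$$
\begin{gathered}
\dot s=1,\qquad\dot{\tilde z}_i=g_i,\qquad h(h+s-1)=0,\qquad h^{\mu'}F_j(s,\xi,h^{-\mu}\tilde z)=0,\\
h^{\mu'}\big[g_i+\mu h^{-1}\tilde z_i-h^\mu f_i(s,\xi,h^{-\mu}\tilde z)\big]=0.
\end{gathered}\tag{3.3}
$$

Here $\mu$ is a large integer depending on $\varrho$ and the degrees. The integer $\mu'$ is so large that the last two left-hand sides are polynomials divisible by $h$. Initially $s=0$, $h=1$ and $\tilde z=z^0(r)$, and the last equation determines $g_i(0)$.

We convert (3.3) to a normal system. Each polynomial can be evaluated by affine operations and squarings. Introduce an unknown for each intermediate value, and make two replacements:

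- Replace a squaring $y=x^2$ by $x'-x=0$ and $x'^2-y=0$, with a new unknown $x'$.
- Then replace each affine equation $\ell=0$ by $y_1^2+\ell=0$ and $y_2^2-\ell=0$, with new unknowns starting at zero.

The result satisfies (H2.1). Apply Theorem 2.1 to it, with a parameter $k'$ in place of $k$.

For (a), take $s=t$, $h=(1-t)^+$, $\tilde z=h^\mu z$ and $g_i=h^\mu f_i-\mu h^{\mu-1}z_i$. Extend $\tilde z$ and $g_i$ by zero for $t\ge1$. By (3.2), for large $\mu$ these functions and all intermediate values are Lipschitz on $[0,2\pi]$. Their suprema and Lipschitz constants are at most $\Theta^L(2+\sup_{[0,2\pi]}|W|)^L$. Theorem 2.1(a) applies.

For (b), put $\epsilon=e^{-k'T}$ and work on the event given by Theorem 2.1(b). The errors in (3.3) are at most $N^L\epsilon$. Hence $|s-t|$ and $|h(h+t-1)|$ are at most $e^{LT}\epsilon$.

For large $k'$, the continuous function $h$ cannot reach $(1-t)/2$ before time $1-e^{-T}$, since there $|h(h+t-1)|\ge e^{-2T}/4$. Thus $|h-(1-t)|\le e^{LT}\epsilon$ on that interval. Substitute $t$ for $s$ and $1-t$ for $h$ in (3.3), and divide by the powers of $1-t$. It follows that $z=(1-t)^{-\mu}\tilde z$ has residual at most $e^{LT}\epsilon$ in (3.1), and it has the required size. Take $k'\ge k+L$. ∎

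## 4. Simulation of Machines

A *machine* has finitely many states, labelled by integers, two stacks of digits from $\{1,3\}$, and a finite nonempty set of instructions. An instruction $\iota$ specifies:

- a current state $\mathsf q_\iota$ and a next state $\mathsf q'_\iota\ne0$;
- a coin value $\varsigma_\iota=\pm1$;
- one operation, which pushes or pops a specified digit on a specified stack;
- a mark $m_\iota\in\{0,1\}$, with $m_\iota=0$ if $\mathsf q_\iota=0$.

The machine starts in state $0$, with an input word $\mathsf w$ on the first stack and the second stack empty. At each step a fair coin is tossed. A player, who knows the tosses so far, chooses an instruction matching the state, the coin and, for a pop, the top digit. The player *loses* if no instruction applies.

Encode a stack $d_1d_2\cdots d_l$, read from the top, by $r=\sum_id_i4^{-i}\in[0,1]$. Pushing $d$ is the map $r\mapsto(r+d)/4$, and popping $d$ is $r\mapsto4r-d$. Popping a wrong digit, or popping an empty stack, gives a number at distance at least $1$ from $[0,1]$.

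**Theorem 4.1.** *For every machine there are a system of the form constructed in Section 2, a rational polynomial map $x(\cdot)$ and a constant $L$ such that $x_{\mathsf w}=x(r(\mathsf w))$ has the following properties.*

*(a) Suppose the player can avoid losing forever, whatever the tosses, using at most $\mathsf b$ marks. Then $x_{\mathsf w}\in\mathcal S$ and $\sup_TV(T,x_{\mathsf w})\le L(1+\mathsf b)^L$.*

*(b) Suppose $T\in\pi\mathbb N$, $T\ge L$, $2\le N\le e^T$ and $V(T,x_{\mathsf w})<N$. End the game after $\lfloor2^T\rfloor$ steps, or earlier if a stack exceeds $T$ digits. Then some strategy, with probability at least $N^{-L}$, does not lose and uses at most $N^L$ marks.*

*Proof.* **Step 1: One move.** A register is a vector $y=(\mathsf q,r_1,r_2,\bar\eta,\mathsf n,s_1,s_2,s_3)$. It holds the state, the two stacks, the last noise sample, the remaining allowance of marks, and three slack variables. Let $y_0=(0,r,0,\dots,0)$.

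Suppose $\iota$ acts on stack $i$ by the affine map $\phi_\iota$. For two registers $y,y'$ and a number $\eta$, let $\Phi_\iota(y,y',\eta)$ be the sum of the squares of

$$
\begin{gathered}
\mathsf q-\mathsf q_\iota,\quad \mathsf q'-\mathsf q'_\iota,\quad r_i'-\phi_\iota(r_i),\quad r'_{3-i}-r_{3-i},\quad r_i'(1-r_i')-s_1'^2,\\
\bar\eta'-\eta,\quad\varsigma_\iota(\eta-\bar\eta)-s_2'^2,\quad \mathsf n'-s_3'^2,\quad\mathsf n'-\mathsf n+m_\iota.
\end{gathered}\tag{4.1}
$$

The last expression is omitted if $\mathsf q_\iota=0$, so the allowance is chosen freely at the first step. Put $\Phi=\prod_\iota\Phi_\iota$.

**Step 2: A clock and coins.** Impose

$$
(1-t)^2\omega=1,\quad\dot\chi=-\omega\psi,\quad\dot\psi=\omega\chi,\quad\chi_*^4=\chi^6,\quad\psi_*^4=\psi^6,\tag{4.2}
$$

with $\omega=\chi=\chi_*=1$ and $\psi=\psi_*=0$ initially. Then $\chi=\cos\varphi$ and $\psi=\sin\varphi$, where $\varphi=t/(1-t)$.

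The polynomials $\chi_\pm=(\chi_*^2\pm\chi^3)/2$ give the cubes of the positive and negative parts of $\chi$. Define $\psi_\pm$ in the same way, and put

$$
\Gamma_1=\chi_+\psi_+,\quad\Gamma_2=\chi_-\psi_+,\quad\Gamma_3=\chi_-\psi_-,\quad\Gamma_4=\chi_+\psi_-.
$$

Cycle $j\ge1$ is the time interval on which $2\pi(j-1)\le\varphi\le2\pi j$. Its quarters and their midpoints are measured in $\varphi$. The function $\Gamma_i$ is supported in the $i$th quarters and equals $1/8$ at their midpoints. Let $t_j$ be the midpoint of the fourth quarter of cycle $j$.

Complete the polynomial system by

$$
\begin{gathered}
\dot\eta=\psi_+\omega^2\big[20\chi^2+10(1-t)\chi\psi-5\psi^2\big]\xi,\\
\dot y=\Gamma_1\mathsf u,\qquad\Gamma_2(y-y')=0,\qquad\dot y'=\Gamma_3\mathsf u',\qquad\Gamma_4\Phi(y,y',\eta)=0,
\end{gathered}\tag{4.3}
$$

with $\eta=0$, $y=y'=y_0$ and $\mathsf u=\mathsf u'=0$ initially. Hypothesis (H3.1) holds.

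The first equation is $\dot\eta=\ddot g\xi$, where $g=((\sin\varphi)^+)^5$. Integrating by parts twice shows that, throughout the second half of cycle $j$, the process $\eta$ equals

$$\eta_j=\int_0^{t_j}g\,dW.$$

Set $t_0=\eta_0=0$. The increment $\eta_j-\eta_{j-1}$ is a centered Gaussian variable, independent of $\mathcal F_{t_{j-1}}$, with variance at least $1/(Lj^2)$. Its sign is the $j$th coin.

**Step 3: Proof of (a).** Follow the given strategy. Let $y_j$ record the configuration after step $j$, with $\bar\eta=\eta_j$ and with $\mathsf n$ equal to $\mathsf b$ minus the marks used. Choose the slack variables so that $\Phi(y_{j-1},y_j,\eta_j)=0$. The vector $y_j$ is known halfway through cycle $j$.

In the third quarter of that cycle, move $y'$ to $y_j$ by taking

$$\mathsf u'=\Gamma_3\,(y_j-y_{j-1})\Big/\int_{\text{cycle }j}\Gamma_3^2\,dt.$$

Move $y$ to $y_j$ in the same way during the first quarter of the next cycle. Take $\chi_*=|\chi|^{3/2}$ and $\psi_*=|\psi|^{3/2}$. This gives an adapted solution of (4.2)–(4.3).

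In cycle $j$, the quarters have length comparable to $j^{-2}$, and $1-t$ is comparable to $1/j$. All unknowns and their derivatives are bounded there by $L(1+\mathsf b)j^L(1+\sup_{[0,1]}|W|)$. Hence (3.2) holds with $\Theta=1+\mathsf b$ and with $\varrho$ depending only on the machine. Theorem 3.1(a) applies, with the value of $k$ fixed below.

**Step 4: Proof of (b).** Work on the event of Theorem 3.1(b). Its probability is at least $N^{-L_0}$, with $L_0$ independent of $k$. For large $T$, the first $\lfloor2^T\rfloor$ cycles lie in $[0,1-e^{-T}]$. All unknowns are bounded there by $e^{LT}$.

Write $\approx$ for equality up to $e^{(L-k/L)T}$. The propagator of the exact rotation in (4.2) is orthogonal, and $|\chi_*^2-|\chi|^3|\le|\chi_*^4-\chi^6|^{1/2}$. Hence $\omega,\chi,\psi,\Gamma_i$ and $\eta$ are $\approx$ their exact values.

Up to the same kind of error, $y$ is constant between consecutive first quarters, and $y'$ is constant before the first third quarter and between consecutive third quarters. Put $y_j=y'(t_j)$ for $j\geq1$. The test at the midpoint of the second quarter gives $y(t_j)\approx y_{j-1}$. The test at $t_j$ then gives

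$$\Phi(y_{j-1},y_j,\eta_j)\approx0.$$

Let $\iota_j$ be the first instruction minimizing $\Phi_\iota(y_{j-1},y_j,\eta_j)$. All its expressions (4.1) are $\approx0$. Fix $k$ so large that they are at most $\delta=e^{-(L_0+4)T}$ in absolute value.

Discard the event that $|\eta_j-\eta_{j-1}|\le2\delta$ for some $j\le2^T$. Its probability is at most $L4^T\delta$, which is below $\frac12N^{-L_0}$ for large $T$.

On the remaining event, we show by induction that each $\iota_j$ is applicable until the game ends. Its state is correct because states are integers and $2\delta<1$. Its coin is correct because $\varsigma_{\iota_j}(\eta_j-\eta_{j-1})\ge-2\delta$.

For either stack, let $h_i$ be the true height after step $i<j$, and let $\epsilon_i$ be the error in its register. A push divides the previous error by $4$, and a pop multiplies it by $4$. Thus

$$
4^{h_i}\epsilon_i\le4^{h_{i-1}}\epsilon_{i-1}+4^T\delta,\qquad\text{so}\qquad\epsilon_{j-1}\le8^T\delta.
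$$

An inapplicable pop would put the new stack register at distance at least $1-4\cdot8^T\delta-\delta$ from $[0,1]$. For large $T$ this contradicts $r'(1-r')\ge-\delta$. The induction is complete.

By the last two expressions in (4.1), the number of marks is at most $|y_1|+(2^T+1)\delta$. This is at most $N^L$, because $t_1<1$ is an absolute constant.

Finally, $\iota_j$ is $\mathcal F_{t_j}$-measurable, and later coins are independent of $\mathcal F_{t_j}$. By backward induction in the finite game, a player who sees only the coins can do at least as well. ∎

## 5. The Complexity of the Value Function

We first give the upper bound. It is a quantitative form of the usual Markov chain approximation [10].

**Proposition 5.1.** *Fix a system satisfying (H1.1). Then $V(\cdot,x)$ is continuous. For rational $x$, rational $\epsilon\in(0,1]$, and $T$ rational or in $\pi\mathbb N$, the value $V(T,x)$ can be computed within $\epsilon$ in time polynomial in the input length and in $\Xi=e^T(2+|x|)/\epsilon$.*

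*Proof.* The cost of switching at $(t,y)$ is $G(t,y)=|He^{A(T-t)}Ky|^2$. Comparison with immediate switching lets us assume

$$\mathbb E\int_0^T|u|^2dt+\mathbb E\sup_{[0,T]}|X_1|^2\le\Xi^L,$$

where the first equation in (1.1) is continued up to $T$. Changing $T$ and $\tau$ by at most $h\le1$ then changes the switching cost by at most $\Xi^L\sqrt h$. This proves continuity. It also reduces the computation to rational $T\ge\Xi^{-L}$. Adding $\Xi^{-L}|y|^2$ to $G$, with $L$ large, changes $V$ by at most $\epsilon/4$. We make this change.

Take a uniform time grid of mesh $h$. Round $\tau$ up, and replace $u$ on each cell by its average over the preceding cell, using zero on the first cell. The energy does not increase. The primitive of $u$ changes at grid points by at most $\sqrt h\|u\|_{L^2}$. By the inequalities of Doob and Gronwall, the resulting Euler chain has maximal error at most $\Xi^L\sqrt h$ in $L^2$. Conversely, every discrete control defines a piecewise constant control, with the same estimate. Hence $|V-v_0(x)|\le\Xi^L\sqrt h$, where $v_{T/h}=G(T,\cdot)$ and

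$$
v_j(y)=\min\Big\{G(jh,y),\ \inf_u\big[h|u|^2+\mathbb Ev_{j+1}(y^+)\big]\Big\},\qquad y^+=y+(A_1y+B_1u)h+C_1yW(h).\tag{5.1}
$$

The $v_j$ are homogeneous of degree two and satisfy $\Xi^{-L}|y|^2\le v_j(y)\le\Xi^L|y|^2$. For small $h$, the lower bound follows by induction from

$$h|u|^2+\kappa\,\mathbb E|y^+|^2\ge\kappa(1-Lh)|y|^2\qquad(0<\kappa\le1).$$

Also $\sqrt{v_j}$ is $\Xi^L$-Lipschitz. Indeed, for each fixed adapted pair, the square root of the cost is the $L^2$ norm of an affine function of $y$ whose linear part has norm at most $\Xi^L$.

For $|y|=1$, only controls with $h|u|^2\le\Xi^L$ matter in (5.1). Restrict these controls, and the directions of $y$ and $y^+$, to $\delta$-nets. Replace $W(h)$ by a variable with polynomially many values in $1/\delta$, at $L^2$ distance at most $\delta$. On the true function $v_{j+1}$, these changes alter the result by a factor at most $1+\Xi^L\delta$ in either direction.

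The resulting finite operator $\mathcal T$ is monotone and satisfies $\mathcal T(\lambda v)\le\lambda\mathcal Tv$ for $\lambda\ge1$. It therefore does not amplify multiplicative errors. The total factor, including rounding, is at most $(1+\Xi^L\delta)^{T/h+1}$. Choose $h$, and then $\delta$, comparable to sufficiently large negative powers of $\Xi$. Since the dimensions are fixed, all the nets have polynomial size. ∎

The next lemma is due to Fortnow and Lund [5]. We recall the protocol to confirm the exact form we need. Two stacks simulate a Turing machine with linear overhead in space and polynomial overhead in time. Inputs are understood to carry an end marker.

**Lemma 5.2.** *Let $\mathcal L$ be decidable in time $2^{O(l)}$ on words of length $l$. There is a machine without marks whose stacks never exceed $Ll^2$ digits, with the following properties. On inputs in $\mathcal L$, the player can avoid losing forever. On other inputs, every strategy survives $2^{Ll}$ steps with probability at most $2^{-l^3}$.*

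*Proof.* Decide $\mathcal L$ in $2^s$ steps on a circular tape of $2^s$ cells, with the answer left in cell $0$. Here $s$ is a large multiple of $l$. Identify the cell contents, including the head and its state, with elements of the field of size $2^{4s}$. The local update rule is a polynomial $U$ of bounded degree.

Let $f_j$ be the multilinear extension of the tape at time $j$, with cells indexed by $\{0,1\}^s$. Let $\mathrm{eq}$ and $\mathrm{suc}$ be the multilinear extensions of equality and cyclic succession. Then

$$
f_{j+1}(\alpha)=\sum_{x,y,z\in\{0,1\}^s}\mathrm{eq}(\alpha,y)\,\mathrm{suc}(x,y)\,\mathrm{suc}(y,z)\,U\big(f_j(x),f_j(y),f_j(z)\big).
$$

Start from the claim that $f_{2^s}(0)$ signals acceptance. Given a claimed value of $f_{j+1}(\alpha)$, run the sum-check protocol [12]. For each summation variable, the player supplies the partial sum as a polynomial of bounded degree. The machine checks that its values at $0$ and $1$ add up to the current claim, and then substitutes a random field element.

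This leaves a claim involving $f_j$ at three points. The player supplies the restriction of $f_j$ to the curve of degree at most two through these points, a polynomial of degree at most $2s$. The machine checks the claim against it and selects a random point on the curve. It now holds one claim about $f_j$. The last claim, about $f_0$, is checked directly. Any failed check is a loss.

Truthful play always succeeds on members of $\mathcal L$. By the bound on the number of roots of a polynomial, a false claim turns into a true one with total probability $O(s2^s/2^{4s})\le1/2$. The machine stores $O(s)$ field elements and takes $2^{O(s)}$ steps. Repeat the test $l^3$ times, and then loop forever in bounded space. ∎

*Proof of Theorem 1.1.* Choose an EXPTIME-complete language $\mathcal L$ that is decidable in time $2^{O(l)}$ but not in time $O(2^l)$. One may take the disjoint union of a padded complete language and a language from the time hierarchy theorem [7].

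Build one machine whose first input digit selects between two tasks:

1. Enumerate the $j$th recursively enumerable set, where $j$ is the rest of the input, using one mark for each new element. Exactly one instruction applies at each step, the coins are ignored, and the machine runs forever.
2. Run the machine of Lemma 5.2.

Apply Theorem 4.1 to this machine.

**(i)** Consider inputs for the first task. If the enumerated set is finite, Theorem 4.1(a) gives $x_{\mathsf w}\in\mathcal B\cap\mathcal S$.

Conversely, let $x_{\mathsf w}\in\mathcal B\cup\mathcal S$. Then $V(T,x_{\mathsf w})<N$ for some $N\ge2$ and all $T\in\pi\mathbb N$. For $\mathcal S$, this follows from (2.8), since increasing $T$ by $\pi$ only changes the sign of $\theta(T-\tau)$. Letting $T\to\infty$ in Theorem 4.1(b) shows that the machine uses at most $N^L$ marks in total. So the enumerated set is finite.

The indices of finite recursively enumerable sets form a $\Sigma^0_2$-complete set [17]. This proves both hardness assertions.

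By Proposition 5.1, a rational $x$ lies in $\mathcal B$ exactly when some integer bounds, for all rational $T>0$, the computed approximation to $V(T,x)$ with $\epsilon=1$. This is a $\Sigma_2^0$ condition.

**(ii)** Consider an input of length $l$ for the second task. Let $T$ be the least multiple of $\pi$ above $L'l^2$, with $L'$ a large constant. Then the stacks never exceed $T$ digits, and $\lfloor2^T\rfloor\ge2^{Ll}$.

For members of $\mathcal L$, Theorem 4.1(a) gives $V(T,x_{\mathsf w})\le L$. For nonmembers, the inequality $V(T,x_{\mathsf w})<e^T$ would give a survival probability at least $e^{-LT}$, by Theorem 4.1(b). For large $l$ this exceeds $2^{-l^3}$, contrary to Lemma 5.2. Hence $V(T,x_{\mathsf w})\ge e^T$.

Since $V(T,\lambda x)=\lambda^2V(T,x)$, multiplying $x_{\mathsf w}$ by a fixed small rational number gives $|x|\le1$. For large $l$, it also turns the two thresholds into $1$ and $2^T$. The resulting state has $O(l)$ bits and is computable in polynomial time. This proves EXPTIME-hardness.

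As $T=O(l^2)$, an algorithm taking $O(2^{c_0\sqrt T})$ steps, with $c_0$ small, would decide $\mathcal L$ in time $O(2^l)$. This contradicts the choice of $\mathcal L$. The upper bounds follow from Proposition 5.1. ∎
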